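# One Unfiltered Nemytskii Neural Operator for All Fine Grids: Exact Representation with Continuous Pointwise Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

A Nemytskii neural operator (NNO) alternates pointwise maps in space and in frequency, and uses the same maps on every grid. We ask how much expressive power is lost when one network has to serve all grids. Little is lost if the frequency filter is removed and the pointwise maps may be arbitrary continuous functions. For every $\varepsilon\in(0,1)$, an NNO with $2\lceil1/\varepsilon\rceil+10$ blocks and a channel number depending only on the dimension can equal any continuous operator on $L^2$. At the same time, on every sufficiently fine grid of side $N$, it can equal any prescribed continuous function of the input modes up to $N^{1-\varepsilon}$. Consequently, for Gaussian noise and any prior with finite second moment, one unrolled network is exactly Bayes optimal in the continuum and on all these grids, provided the modes it reads determine the back-projected data. Both relaxations are needed. At fixed size, the band on which every linear operator can be represented is bounded with the filter, and is of order $\sqrt N$ at best with locally Lipschitz maps. The proof rests on a version of Kolmogorov's superposition theorem with bounded depth, nearly linear width and convolutional layers. These are existence results: the spectral maps are irregular, and we make no claim about training them.

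## 1. Introduction

Unrolled networks reconstruct an image by alternating a physical data-consistency step with a learned map [2]. The image is a function, and the grid on which it is computed can be chosen freely. Neural operators [3] respect this freedom by defining the learned map on functions and using one set of parameters on all grids.

Xu, Tang and Li [1] built such a network from Nemytskii operators, that is, pointwise maps, applied alternately to a feature field and to its Fourier coefficients. They restrict the spectral maps to a finite band. For regular pointwise maps, they bound the distance of the grid networks and their losses from the continuum versions. This supports training one network on data of several resolutions.

Consistency does not say how good the shared network can be. Each grid has its own optimal reconstruction map, and a mixed-resolution loss asks one network to reproduce all of them. There are two reasons to expect a compromise. First, the pointwise maps are shared and are not told the grid size. Second, a network of fixed size evaluates only $O(N^d)$ functions of boundedly many variables on a grid of $N^d$ points, while even a linear map on that grid has $N^{2d}$ degrees of freedom.

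Universal approximation theorems do not settle this question. They fix a compact set of inputs and a tolerance, and then choose a network whose size depends on both [4, 5]. A single Fourier mode suffices if the width grows [6], and bounded width suffices for related architectures if the depth grows [7]. These theorems give no further improvement when the chosen network is run on finer grids. Subedi and Tewari [8] study the different question of whether fine-grid behavior can be inferred from coarse-grid data.

Exact representation is the subject of Kolmogorov's theorem [9]. It writes a continuous function of $n$ variables using sums and about $2n^2$ evaluations of continuous univariate functions. It underlies universal networks of fixed size [12], including recent ones that reuse $O(n)$ parameters across quadratically many evaluations [13]. Applied directly inside an NNO, it would handle modes only up to order $\sqrt N$. Linear factorizations into circulant and diagonal matrices [14] use the right layers, but their depth grows linearly with the dimension.

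We prove that an unfiltered NNO of fixed size with continuous pointwise maps overcomes both obstacles (Section 3.1). Its continuum operator and its implementations on all sufficiently fine grids can be prescribed simultaneously and exactly. The grid maps may use the input modes up to $N^{1-\varepsilon}$ and may produce arbitrary outputs on the full grid. Under an identifiability condition, this gives one unrolled network that is Bayes optimal on all these grids at once (Section 3.2). We then show that the filter limits the usable band to a constant, and that Lipschitz pointwise maps limit it to order $\sqrt N$, which is sharp (Section 3.3). The main tool is a superposition theorem of bounded depth whose linear layers are convolutions (Section 3.4).

## 2. Method

### 2.1. Function-Space Unrolling

Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ and $\mathcal X=L^2(\mathbb T^d;\mathbb R)$. An image $u^\dagger\in\mathcal X$ is observed through
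$$y=\mathcal Au^\dagger+\eta,$$
where $\mathcal A:\mathcal X\to\mathbb R^m$ is bounded and linear.

We need only one stage of the unrolled network of [1]. A linear initialization followed by a gradient or proximal data-consistency step produces an image $Uy$, where $U:\mathbb R^m\to\mathcal X$ is linear. The reconstruction is $u^1(y)=\mathcal D(Uy)$, where $\mathcal D$ is an NNO.

### 2.2. Nemytskii Neural Operator

Write $e_\kappa(x)=e^{2\pi\mathrm i\kappa\cdot x}$, and let $\widehat f(\kappa)$, $\kappa\in\mathbb Z^d$, denote Fourier coefficients. An NNO with $L$ blocks and $c$ real channels is given by
$$
\begin{aligned}
f^{(0)}(x)&=\gamma(x,v(x)),\\
h^{(\ell)}&=\operatorname{Re}\mathcal F^{-1}\big[\psi^{(\ell)}(\kappa,\widehat f^{(\ell-1)}(\kappa))\big]_\kappa,\\
f^{(\ell)}(x)&=f^{(\ell-1)}(x)+\phi^{(\ell)}(x,h^{(\ell)}(x)),\qquad \ell=1,\dots,L,\\
\mathcal D(v)(x)&=v(x)+\xi(x,f^{(L)}(x)).
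\end{aligned}\tag{1}
$$
This is the architecture of [1], where the pointwise maps $\gamma,\psi^{(\ell)},\phi^{(\ell)},\xi$ are multilayer perceptrons. Here they may be any continuous maps.

The NNO is *filtered* with finite band $\mathcal B\subset\mathbb Z^d$ if $\psi^{(\ell)}(\kappa,z)=z$ for $\kappa\notin\mathcal B$. It is *unfiltered* if no such condition is imposed.

Whenever we assert a value of $\mathcal D(v)$, we also assert that (1) is well defined. That is, each $f^{(\ell)}$ is integrable, and $\mathcal F^{-1}$ is applied to the coefficient sequence of an integrable function.

### 2.3. Discretization and Training

We follow the conventions of [1]. The uniform grid $\Gamma_N$ has $N^d$ nodes, $\mathcal S_N$ is sampling on it, and $\|v\|_N^2=N^{-d}\sum_{x\in\Gamma_N}|v(x)|^2$. The discrete Fourier coefficients are
$$a_N[v](\kappa)=N^{-d}\sum_{x\in\Gamma_N}v(x)\overline{e_\kappa(x)},\qquad \kappa\in K_N=\{-\lfloor N/2\rfloor,\dots,\lceil N/2\rceil-1\}^d.$$
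The grid network $\mathcal D_N$ is (1) with the same pointwise maps and with $a_N$ in place of $\mathcal F$. No padding or dealiasing is added.

The interpolant $I_Nv$ is $\sum_{\kappa\in K_N}a_N[v](\kappa)e_\kappa$, with each Nyquist factor $e^{-\pi\mathrm iNx_j}$ replaced by $\cos\pi Nx_j+\sin\pi Nx_j$. The map $I_N$ is an isometry into $\mathcal X$, and $\mathcal S_NI_Nv=v$. Let $T_N$ be the orthogonal projection onto its range.

Put $Q_n=\{\kappa\in\mathbb Z^d:|\kappa|_\infty\le n\}$. Let $W_n$ be the space of real trigonometric polynomials with modes in $Q_n$, and let $P_n$ be the orthogonal projection onto $W_n$. For $2n<N$,
$$P_nI_Nv=\sum_{\kappa\in Q_n}a_N[v](\kappa)e_\kappa .$$

On $\Gamma_N$, the initialization and data-consistency step form a linear map $U_N$, and $u_N^1(y)=\mathcal D_N(U_Ny)$. The population versions of the losses of [1] are
$$
\mathcal L=\mathbb E\|u^1(y)-u^\dagger\|^2,\qquad
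\mathcal L_N=\mathbb E\|u_N^1(y)-\mathcal S_NT_Nu^\dagger\|_N^2,\qquad
\mathcal L_{\rm mix}=\sum_N\pi_N\mathcal L_N,
$$
where the weights $\pi_N\ge0$ sum to one.

## 3. Theoretical Analysis

We first state the representation theorem and its consequence for training. We then give the lower bounds and the underlying finite-dimensional result. All proofs are in Appendix A.

### 3.1. Exact Representation Across Grids

**Theorem 3.1.** *For every $d\ge1$ there is a channel number $c=c(d)$ with the following property. Let $\varepsilon\in(0,1)$ and $n(N)=\lfloor N^{1-\varepsilon}\rfloor$. There is $N_0=N_0(d,\varepsilon)$ such that, for any continuous maps*
$$G:\mathcal X\to\mathcal X,\qquad G_N:W_{n(N)}\to\mathbb R^{\Gamma_N}\quad(N\ge N_0),$$
*some unfiltered NNO with continuous pointwise maps, $c$ channels and $L=2\lceil1/\varepsilon\rceil+10$ blocks satisfies both of the following.*

*(a) $\mathcal D(u)=G(u)$ for every $u\in\mathcal X$.*

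*(b) $\mathcal D_N(v)=G_N(P_{n(N)}I_Nv)$ for every $N\ge N_0$ and every $v\in\mathbb R^{\Gamma_N}$.*

*The lifting and aggregation maps are linear, and the spatial maps are polynomials of degree two. None of them depends on the position, on $G$, or on the $G_N$.*

**Interpretation.** A bounded number of Fourier transforms suffices for every continuous operator, and neither compactness nor a tolerance appears in the statement.

No compatibility between the $G_N$ is assumed. Sharing the pointwise maps therefore causes no conflict between grids. By the same token, sharing alone guarantees no transfer from one grid to another. The reason is that the first two blocks can compute a number that identifies the grid, although $N$ is not an input.

Choosing compatible maps gives discretization invariance.

**Corollary 3.2.** *For every continuous $G:\mathcal X\to\mathcal X$, there is an NNO as in Theorem 3.1 with $\mathcal D=G$ and*
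$$\|I_N\mathcal D_N(\mathcal S_NT_Nu)-G(u)\|\le\|G(P_{n(N)}u)-G(u)\|+\|(I-T_N)G(u)\|$$
*for all $u\in\mathcal X$ and $N\ge N_0$. The right side tends to zero uniformly on compact sets. If $G$ is Lipschitz and $u,G(u)\in H^s$ with $s>0$, it is $O(N^{-(1-\varepsilon)s})$.*

Thus a fixed network converges to the target operator under grid refinement alone.

### 3.2. Mixed-Resolution Training

Call a grid size $N\ge N_0$ *adequate* if
$$\ker(P_{n(N)}I_NU_N)\subset\ker\mathcal A^*.$$
In words, the modes of $U_Ny$ up to $n(N)$ determine $\mathcal A^*y$.

**Theorem 3.3.** *Let $u^\dagger$ have any distribution on $\mathcal X$ with $\mathbb E\|u^\dagger\|^2<\infty$. Let $\eta\sim\mathcal N(0,\sigma^2I)$, $\sigma>0$, be independent of $u^\dagger$. Assume $\ker U\subset\ker\mathcal A^*$. Then some NNO as in Theorem 3.1 satisfies*
$$u^1(y)=\mathbb E[u^\dagger\mid y],\qquad u_N^1(y)=\mathbb E[\mathcal S_NT_Nu^\dagger\mid y]$$
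*for every $y$ and every adequate $N$. This one network attains the minimum, over all measurable reconstruction rules, of $\mathcal L$, of every $\mathcal L_N$ with adequate $N$, and of every $\mathcal L_{\rm mix}$ supported on adequate grids.*

*The hypotheses hold in the following cases.*

*(a) Consider Cartesian MRI, $\mathcal A=\mathbf 1_{\mathcal P}\mathcal F$, discretized as $\mathbf 1_{\mathcal P}a_N$, with zero filling and a gradient or proximal step of nonnegative step size. Then $\ker U=\ker\mathcal A^*$, and every $N\ge N_0$ with $\mathcal P\subset Q_{n(N)}$ is adequate.*

*(b) If $U$ is injective and $I_NU_Ny\to Uy$ weakly for every $y$, then all sufficiently large $N$ are adequate.*

**Interpretation.** On adequate grids, the best shared network is as good as the best collection of separate methods. Its numbers of blocks and channels do not depend on the prior or on the number of measurements. Case (a) requires a grid finer than the measured band. It does not cover the coarser grids used in the experiments of [1].

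### 3.3. The Filter and the Regularity of the Pointwise Maps

Let $2n<N$. A class of NNOs *resolves $W_n$ on $\Gamma_N$* if, for every linear $G:W_n\to W_n$, some member satisfies $\mathcal D_N(\mathcal S_Nu)=\mathcal S_NGu$ for all $u\in W_n$. This asks much less than Theorem 3.1, since it involves one grid and only linear maps.

**Theorem 3.4.** *Consider NNOs with $L\ge1$ blocks and $c$ channels.*

*(a) If the filtered NNOs with band $\mathcal B$ and continuous pointwise maps resolve $W_n$ on $\Gamma_N$, then*
$$(2n+1)^d\le4cL|\mathcal B|+1.$$

*(b) If the unfiltered NNOs whose pointwise maps are locally Lipschitz in the feature variable resolve $W_n$ on $\Gamma_N$, then*
$$(2n+1)^2\le(7Lc^2)^{1/d}N.$$

*(c) Conversely, for $L=5$ and $c=12$, the class in (b) resolves $W_n$ on $\Gamma_N$ whenever $(2n+1)^2\le N$.*

**Interpretation.** At fixed size, and with enough blocks and channels, the resolved band behaves as follows.

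| Pointwise maps | Largest resolved $n$ on $\Gamma_N$ |
|---|---|
| Continuous, with a fixed filter | $O(1)$ |
| Locally Lipschitz, unfiltered | $\Theta(\sqrt N)$ |
| Continuous, unfiltered, $O(1/\varepsilon)$ blocks | at least $\lfloor N^{1-\varepsilon}\rfloor$ for large $N$ |

Since $n<N/2$, the exponent in the last row is arbitrarily close to the best possible. The spectral maps in Theorem 3.1 cannot in general be locally Lipschitz, even when all target maps are linear.

### 3.4. Superposition at Bounded Depth

A *coordinate map* on $\mathbb R^S$ applies a bounded continuous univariate function to each entry; the functions may differ between entries. A *Toeplitz layer* is a block-diagonal matrix whose blocks are copies of one square Toeplitz matrix.

**Theorem 3.5.** *There is an absolute constant $C_0\ge2$ with the following property. Let $k\ge2$, $D\ge1$ and $\rho$ be positive integers with*
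$$S=2\rho k^{D+1},\qquad \rho\ge C_0\log^4S.$$
*Let $n\le k^D$ and $m\le S/2$. For $x\in[0,1]^n$, let $\tilde x\in\mathbb R^S$ contain $x$ at any $n$ prescribed positions and zeros elsewhere.*

*Then for every continuous $F:[0,1]^n\to\mathbb R^m$, there are Toeplitz layers $\mathsf T_\ell$ and coordinate maps $g_\ell$ such that $F(x)$ consists of the first $m$ entries of*
$$\mathsf T_J\circ g_J\circ\cdots\circ\mathsf T_1\circ g_1(\tilde x),\qquad J=2D+3.$$
*Only $g_J$ depends on $F$.*

**Interpretation.** For fixed $D$, the width can be taken to be $S=O(n^{1+1/D}\log^4(n+m)+m)$.

In Kolmogorov's construction, most inner sums locate the input in a small box, while at most $n$ of them fail. Adding the outer functions lets the majority outweigh the failures, as in a repetition code. We replace repetition by an error-correcting code over the reals in the sense of [15]. A related use of redundancy appears in Kashin representations [16].

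With such a code, $\ell$ outer functions produce $\ell/2$ arbitrary outputs. Those outputs can be the inner sums for a larger group of variables. Merging $k$ groups at a time reaches all variables in $D$ rounds.

## 4. Conclusion

An unfiltered NNO of fixed size with continuous pointwise maps can represent any continuous operator exactly. It can simultaneously realize prescribed maps of the modes up to $N^{1-\varepsilon}$ on all sufficiently fine grids. Under Gaussian noise, it therefore attains the optimal mixed-resolution risk on adequate grids. A fixed filter reduces the resolved band to a constant, and Lipschitz regularity reduces it to order $\sqrt N$.

The construction uses exact real arithmetic, and its constants are far above practical sizes. Its spectral maps have no bound on their description length, so it is not a fast algorithm. We do not know whether a bounded number of blocks can reach a fixed fraction of the Nyquist frequency.

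## References

[1] G. Xu, J. Tang, and J. Li. Discretization-invariant unrolled image reconstruction with Nemytskii neural operators. arXiv:2611.35259, 2026.

[2] V. Monga, Y. Li, and Y. C. Eldar. Algorithm unrolling: Interpretable, efficient deep learning for signal and image processing. *IEEE Signal Process. Mag.* 38, 2021.

[3] N. Kovachki et al. Neural operator: Learning maps between function spaces with applications to PDEs. *J. Mach. Learn. Res.* 24, 2023.

[4] T. Chen and H. Chen. Universal approximation to nonlinear operators by neural networks with arbitrary activation functions and its application to dynamical systems. *IEEE Trans. Neural Netw.* 6, 1995.

[5] N. Kovachki, S. Lanthaler, and S. Mishra. On universal approximation and error bounds for Fourier neural operators. *J. Mach. Learn. Res.* 22, 2021.

[6] S. Lanthaler, Z. Li, and A. M. Stuart. Nonlocality and nonlinearity implies universality in operator learning. arXiv:2304.13221, 2023.

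[7] A. Yu, C. Becquey, D. Halikias, M. E. Mallory, and A. Townsend. Arbitrary-depth universal approximation theorems for operator neural networks. arXiv:2109.11354, 2021.

[8] U. Subedi and A. Tewari. Is zero-shot super-resolution possible in operator learning? arXiv:2606.00296, 2026.

[9] A. N. Kolmogorov. On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. *Dokl. Akad. Nauk SSSR* 114, 1957.

[10] J.-P. Kahane. Sur le théorème de superposition de Kolmogorov. *J. Approx. Theory* 13, 1975.

[11] Y. Sternfeld. Dimension, superposition of functions and separation of points, in compact metric spaces. *Israel J. Math.* 50, 1985.

[12] V. Maiorov and A. Pinkus. Lower bounds for approximation by MLP neural networks. *Neurocomputing* 25, 1999.

[13] A. Maiti, M. Michelle, and H. Yang. Optimal neural network approximation for high-dimensional continuous functions. arXiv:2409.02363, 2024.

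[14] M. Huhtanen and A. Perämäki. Factoring matrices into the product of circulant and diagonal matrices. *J. Fourier Anal. Appl.* 21, 2015.

[15] E. J. Candès and T. Tao. Decoding by linear programming. *IEEE Trans. Inf. Theory* 51, 2005.

[16] Y. Lyubarskii and R. Vershynin. Uncertainty principles and vector quantization. *IEEE Trans. Inf. Theory* 56, 2010.

[17] F. Krahmer, S. Mendelson, and H. Rauhut. Suprema of chaos processes and the restricted isometry property. *Comm. Pure Appl. Math.* 67, 2014.

[18] E. J. Candès. The restricted isometry property and its implications for compressed sensing. *C. R. Math.* 346, 2008.

[19] R. DeVore, R. Howard, and C. Micchelli. Optimal nonlinear approximation. *Manuscripta Math.* 63, 1989.

[20] L. Ambrosio and G. Dal Maso. A general chain rule for distributional derivatives. *Proc. Amer. Math. Soc.* 108, 1990.

## A. Proofs for Section 3

### A.1. Setting and Conventions

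We treat the continuum as the case $N=\infty$, with $K_\infty=\mathbb Z^d$. For finite $N$, we write $\widehat v=a_N[v]$ and add frequencies modulo $N$. In both cases, multiplying two square-integrable functions convolves their coefficients. Let $\mathbf e=(1,0,\dots,0)\in\mathbb Z^d$ and $\beta_\kappa=2^{-|\kappa|_1}$.

**Hartley coefficients.** For real $v$, put $\mathcal Hv=\operatorname{Re}\widehat v+\operatorname{Im}\widehat v$. The symmetry $\widehat v(-\kappa)=\overline{\widehat v(\kappa)}$ gives
$$v=\operatorname{Re}\sum_{\kappa\in K_N}(1+\mathrm i)\,\mathcal Hv(\kappa)\,e_\kappa,\qquad\sum_{\kappa\in K_N}\mathcal Hv(\kappa)^2=\|v\|^2.\tag{2}$$
We use $\mathcal H$ to identify $W_n$ isometrically with $\mathbb R^{Q_n}$, and set
$$Z_n=\{(x,r)\in W_n\times\mathbb R:\|x\|^2\le r\}.$$

**Restricted isometry facts.** The constant $\delta_s$ of a matrix $A$ is the least $\delta$ such that $\big||Az|^2-|z|^2\big|\le\delta|z|^2$ for all $z$ with at most $s$ nonzero entries.

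- **(R1)** [17, Theorem 1.1]. Fix $m$ rows of an $\ell\times\ell$ circulant matrix generated by independent random signs, and divide them by $\sqrt m$. If $m\ge C\delta^{-2}s\log^2s\log^2\ell$, where $C$ is absolute, then $\delta_s\le\delta$ with probability at least $1-\ell^{-(\log\ell)(\log^2s)}$.
- **(R2)** [18]. If $\delta_{2s}<\sqrt2-1$, then $\sum_{i\in E}|z_i|<\sum_{i\notin E}|z_i|$ for every nonzero $z\in\ker A$ and every set $E$ with $|E|\le s$.

### A.2. Three Lemmas on Superposition

The first lemma is Kolmogorov's [9], with the category proof used by Kahane [10].

**Lemma A.1 (Inner sums).** *For $n\ge1$ and $M\ge2$, there are continuous functions*
$$h_q(x)=\sum_{p=1}^n\varphi_{q,p}(x_p),\qquad0\le q<M,$$
*on $[0,1]^n$ with the following property. For every $\delta>0$ there are sets $X_q$, each a finite union of disjoint closed boxes of diameter less than $\delta$, such that:*

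*(i) each $x\in[0,1]^n$ lies outside at most $n$ of the $X_q$;*

*(ii) $h_q$ maps distinct boxes of $X_q$ to disjoint sets.*

*Proof.* For an integer $a\ge1$, let $Y_{q,a}$ be $[0,1]$ with the open intervals
$$\Big(\frac{jM+q}{aM},\frac{jM+q+1}{aM}\Big),\qquad j\in\mathbb Z,$$
removed. It is a finite union of disjoint closed intervals, possibly points, of length less than $1/a$. A number in $[0,1]$ is removed for at most one $q$. Hence $X_q=Y_{q,a}^n$ satisfies (i).

Let $O_b\subset C([0,1])^{Mn}$ be the set of tuples $(\varphi_{q,p})$ for which (ii) holds for all $q$ with some common $a\ge b$. This set is open, because the images of the boxes are compact.

It is also dense. For large $a$, approximate each $\varphi_{q,p}$ by a piecewise linear function that is constant on the intervals of $Y_{q,a}$. Choose all these constants linearly independent over $\mathbb Q$. Then $h_q$ takes distinct constant values on distinct boxes.

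By Baire's theorem $\bigcap_bO_b$ is nonempty, and any of its elements works. ∎

A matrix with columns $v_0,\dots,v_{\ell-1}\in\mathbb R^m$ *corrects $s$ errors* if
$$\sum_{i\in E}|v_i\cdot f|<\sum_{i\notin E}|v_i\cdot f|\qquad\text{whenever }f\ne0\text{ and }|E|\le s.\tag{3}$$

**Lemma A.2 (Circulant codes).** *There is an absolute $C_0\ge2$ such that the following holds. If $\ell\ge4$ is even and $s$ is an integer with $1\le s\le\ell/(C_0\log^4\ell)$, then the first $\ell/2$ rows of some real $\ell\times\ell$ circulant matrix form a matrix that corrects $s$ errors.*

*Proof.* For large $C_0$, (R1) with sparsity $2s$ gives a circulant matrix $C$ whose last $\ell/2$ rows have $\delta_{2s}\le0.3$. Adding a small multiple of the identity makes $C$ invertible and keeps $\delta_{2s}<0.4$.

For $f\in\mathbb R^{\ell/2}\setminus\{0\}$, the vector $z=C^{-1}(f,0)$ is nonzero and is annihilated by those rows. Let $v_i$ be the columns of the upper half of the circulant matrix $(C^{-1})^{\mathsf T}$. Then $z_i=v_i\cdot f$, so (R2) gives (3). ∎

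The next proof adapts the duality method of Sternfeld [11] to vector measures.

**Lemma A.3 (Coded outer functions).** *Let $h_q$ be as in Lemma A.1, and let $(v_i)_{i<\ell}$ correct $s$ errors. Assign an index $q(i)<M$ to each $i$, using each index at most $s/n$ times. Then every continuous $F:[0,1]^n\to\mathbb R^m$ has the form*
$$F(x)=\sum_{i<\ell}v_i\,\Phi_i(h_{q(i)}(x)),\qquad\Phi_i\in C_b(\mathbb R).$$

*Proof.* Put $X=[0,1]^n$. The right side defines a bounded linear operator $\Lambda:C_b(\mathbb R)^\ell\to C(X;\mathbb R^m)$, where the domain has the maximum norm. An operator between Banach spaces is onto if its adjoint is bounded below, so it suffices to prove this for $\Lambda^*$.

By compactness, the two sides of (3) differ by at least some $\lambda_0>0$ for all unit vectors $f$ and all $|E|\le s$. Let $\mu$ be an $\mathbb R^m$-valued measure on $X$. Write $\mu=f|\mu|$ with $|f|=1$, and put $\nu_i=v_i\cdot\mu$.

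Fix $\tau>0$. Choose continuous functions $g_i$ with $|g_i|\le1$ and $\int g_i\,d\nu_i\ge\|\nu_i\|-\tau$. Choose the sets $X_q$ so that every $g_i$ varies by at most $\tau$ on each box. By (ii) and Tietze's theorem, there are $\Phi_i$ with $|\Phi_i|\le1$ and $|\Phi_i\circ h_{q(i)}-g_i|\le\tau$ on $X_{q(i)}$. Therefore
$$\|\Lambda^*\mu\|\ge\sum_i\Big(\|\nu_i\|-2|\nu_i|(X\setminus X_{q(i)})\Big)-\tau\sum_i(1+\|\nu_i\|).$$

By (i), the set $E(x)=\{i:x\notin X_{q(i)}\}$ has at most $s$ elements. The first sum equals
$$\int\Big(\sum_{i\notin E(x)}|v_i\cdot f(x)|-\sum_{i\in E(x)}|v_i\cdot f(x)|\Big)\,d|\mu|(x)\ge\lambda_0\|\mu\|.$$
Letting $\tau\to0$ gives $\|\Lambda^*\mu\|\ge\lambda_0\|\mu\|$. ∎

### A.3. Proof of Theorem 3.5

Take $C_0$ from Lemma A.2, and index entries and variables from zero. For $0\le t\le D$, put
$$M_t=\rho k^t,\qquad\ell_t=2\rho k^{t+1}.$$
Thus $\ell_D=S$. At level $t$, we divide $\mathbb R^S$ into $k^{D-t}$ consecutive segments of length $\ell_t$.

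*Placing the input.* Let $g_1$ be the identity on $[0,1]^S$. Apply the Toeplitz matrix $\big(1/(i-i'+\frac12)\big)_{i,i'<S}$. Every square submatrix is invertible by Cauchy's determinant formula. Hence the entries at positions $p\ell_0$, $p<n$, determine $x$.

Rescale these entries affinely into $[0,1]$ and set the others to zero. The positions $p\ell_0$, $p<k^D$, now hold a continuous injective image of $x$ in $[0,1]^{k^D}$. By Tietze's theorem, we may regard $F$ as a continuous function on this cube, whose variables we again call $x_p$.

A layer with all-ones blocks of size $\ell_0$ copies $x_p$ to every entry of segment $p$.

*The invariant.* Let $(h_q^t)_{q<M_t}$ be given by Lemma A.1 for $k^t$ variables. Associate with segment $b$ at level $t$ the variables $x^{(b)}=(x_p)_{bk^t\le p<(b+1)k^t}$. We arrange that
$$\text{entry }i\text{ of segment }b\text{ equals }h^t_{i\bmod M_t}(x^{(b)}).\tag{4}$$
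For $t=0$, a coordinate map achieves this. It can be merged with the next coordinate map.

*Computing within a segment.* In (4), each index $q$ occurs $2k$ times per segment. Put $s=2k\cdot k^t=\ell_t/\rho$. The assumption on $\rho$ gives $s\le\ell_t/(C_0\log^4\ell_t)$, so Lemmas A.2 and A.3 apply.

Consequently, one coordinate map and one Toeplitz layer can put any continuous function of $x^{(b)}$ into the first $\ell_t/2$ entries of segment $b$. The function may depend on $b$. The Toeplitz block depends on neither $b$ nor the function.

*Merging segments.* Let $t<D$. Since $h_q^{t+1}$ is additive, its value on a segment of level $t+1$ is a sum $\sum_bH_{b,q}(x^{(b)})$ over the $k$ subsegments $b$ of level $t$, with continuous $H_{b,q}$. There are $M_{t+1}=\ell_t/2$ indices $q$.

Compute $(H_{b,q})_q$ in the first half of subsegment $b$, and set its second half to zero. Then apply the layer with blocks of size $\ell_{t+1}$ and entries $\mathbf 1\{i\equiv i'\bmod M_{t+1}\}$. Each subsegment starts at a multiple of $M_{t+1}$, so the result is (4) at level $t+1$.

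At level $D$, one more coordinate map and layer compute $F$. The number of layers is $2+2D+1$, and only the last coordinate map depends on $F$. ∎

### A.4. Three Lemmas on Operators

Fix $D\ge1$, and put $R=4^d$, $c_0=32R^2$ and $J=2D+3$.

A *box circuit* of radius $B$ acts on arrays $z:Q_B\to\mathbb R^{c_0}$ and has a real parameter $r$. Each of its $J$ steps replaces $z$ by
$$z_i'(\kappa)=\sum_{\kappa'\in Q_B}b_i(\kappa-\kappa')\,a_i(\kappa'),\qquad a(\kappa')=g_{\kappa'}(z(\kappa'),r).\tag{5}$$
The maps $g_{\kappa'}$ are bounded and continuous, and the $b_i:Q_{2B}\to\mathbb R$ are fixed kernels. Both may change from step to step. At the end, continuous *readout maps* $o_\kappa(z(\kappa),r)\in\mathbb R^R$ give the output. The readout maps need not be bounded.

**Lemma A.4 (Box circuits).** *Let $1\le n<B$, $w=(2B+1)^d$ and $k=\lceil((2n+1)^d+1)^{1/D}\rceil$. Suppose that*
$$C_0k^{D+1}\log^4(4Rw)\le Rw.\tag{6}$$
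*Then every continuous $F:Z_n\to(\mathbb R^R)^{Q_B}$ is computed by a box circuit of radius $B$. On input $(x,r)$, the initial array contains $x\in\mathbb R^{Q_n}$ in its first channel and zeros elsewhere.*

*Proof.* *Reduction to a cube.* The sets $Z_n\cap\{r\le r_0\}$ are compact. Hence there is a continuous $\lambda:\mathbb R\to(0,\infty)$ with $\lambda(r)|F(x,r)|\le1/(1+r)$ on $Z_n$.

Apply $\chi(t)=\frac12+\frac1\pi\arctan t$ to each coordinate of $(x,r)$. This embeds $Z_n$ in a cube of dimension $(2n+1)^d+1\le k^D$. A limit point of the image that is not in the image has last coordinate $1$. So $\lambda F$ extends continuously by zero to the closure of the image, and then to the cube.

The first pointwise map of the circuit applies $\chi$ to the entries of $x$ and writes $\chi(r)$ at a position in $Q_B\setminus Q_n$. The readout divides by $\lambda(r)$.

*Applying Theorem 3.5.* Take $\rho=\lceil Rw/k^{D+1}\rceil$. By (6), we have $2Rw\le S\le4Rw$ and $\rho\ge C_0\log^4S$. The theorem therefore computes the required $Rw$ outputs.

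*Arranging the entries.* Pad vectors with zeros to length $4Rw$. Identify them with $4R$ arrays on $Q_B$ through the bijection
$$(\alpha,\kappa)\mapsto\alpha w+\frac{w-1}2+\sum_{j=1}^d\kappa_j(2B+1)^{j-1},\qquad0\le\alpha<4R.$$
This index is affine in $\kappa$. A Toeplitz matrix thus acts through $(4R)^2$ convolutions of the form (5), one for each pair of arrays.

A Toeplitz layer with block size $\ell$ equals $E_0\widetilde TE_0+E_1\widetilde TE_1$. Here $E_0$ and $E_1$ are the coordinate projections onto the even and odd blocks. The Toeplitz matrix $\widetilde T$ continues the diagonals of the block and vanishes for $|i-i'|\ge\ell$.

Each layer therefore uses $32R^2$ convolutions. The copying, projections and sums between them are pointwise in $\kappa$, and are absorbed into the maps $g_\kappa$ and $o_\kappa$. ∎

A *spectral program* with $c_1$ channels and $J_1$ steps consists of continuous maps
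$$g_{N,\kappa}^\ell:\mathbb C^{c_1}\times\mathbb R\to\mathbb C^{c_1}\times\mathbb C^{c_1},\qquad1\le\ell\le J_1,\quad N_0\le N\le\infty,\quad\kappa\in K_N.$$
On a real input $v$, it starts from $z^0=(\widehat v,0,\dots,0)$ and $r=\|v\|^2$, and computes
$$(a(\kappa),b(\kappa))=g_{N,\kappa}^\ell(z^{\ell-1}(\kappa),r),\qquad z_i^\ell=a_i*b_i.$$
We say that the step *emits* $a_i$ and $b_i$. Emitting $a_i=z_i^{\ell-1}$ and the unit mass $b_i=\delta_0$ keeps a channel unchanged. The output is the real part of the function with coefficients $z_1^{J_1}$.

We require two conditions.

- **(P1)** For fixed $\ell$ and $\kappa$, we have $g_{N,\kappa}^\ell\to g_{\infty,\kappa}^\ell$ locally uniformly as $N\to\infty$.
- **(P2)** For $N=\infty$ and every input, all emitted sequences are square summable.

**Lemma A.5 (Sharing the maps across grids).** *For every spectral program satisfying (P1) and (P2), one NNO with continuous pointwise maps, $J_1+2$ blocks and $6(c_1+3)$ channels reproduces its output for all $N_0\le N\le\infty$. Its lifting, aggregation and spatial maps are as in Theorem 3.1 and depend only on $c_1$.*

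*Proof.* *Blocks as products.* Store a complex field as two real channels. Use $c_1+3$ complex state fields and twice as many scratch fields. The scratch fields vanish between blocks.

Each spectral map leaves the state coefficients unchanged. For each state field, it writes two sequences into the corresponding scratch fields. In the state channels, the spatial map returns the product of these two scratch fields minus the old state field. In the scratch channels, it returns zero. After the residual addition in (1), each state field has been replaced by the product.

The lifting puts $v$ into the first state field and into one of the three extra state fields, where it is kept. The aggregation returns the real part of the first field minus $v$.

*Two preliminary blocks.* The sequence $\beta$ is the coefficient sequence of a real function on every grid, and in the continuum. The first block emits $(\widehat v,\widehat v)$ and $(\beta,\beta)$ for the other two extra fields. By Parseval's identity, the means of the two products are
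$$r=\|v\|^2,\qquad t_N=\sum_{\kappa\in K_N}\beta_\kappa^2.$$
The second block keeps only the zero coefficients of these fields and convolves each with $\beta$. From then on, their coefficients are kept equal to $r\beta_\kappa$ and $t_N\beta_\kappa$.

Both blocks leave the remaining state fields unchanged, and neither uses $N$. Every later spectral map can read $r$ and $t_N$ at every frequency. The sequence $t_N$ increases strictly to $t_\infty$.

*The program steps.* Fix $N$, and let $\tilde\kappa\in K_N$ represent $-\kappa$. Suppose the real and imaginary parts of a field have coefficients $p$ and $q$ at $\kappa$. Then the field has coefficient $p+\mathrm iq$ at $\kappa$ and $\bar p+\mathrm i\bar q$ at $\tilde\kappa$. The data at $\kappa$ therefore suffice to evaluate both $g_{N,\kappa}^\ell$ and $g_{N,\tilde\kappa}^\ell$.

To emit a sequence $a$, write
$$\frac{a(\kappa)+\overline{a(\tilde\kappa)}}2,\qquad\frac{a(\kappa)-\overline{a(\tilde\kappa)}}{2\mathrm i}$$
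in the two real channels. Both sequences are Hermitian, so the real part in (1) does not alter them.

This defines a continuous spectral map $\psi_{N,\kappa}^\ell$ that performs the step. For fixed $\kappa$ and large $N$, we have $\tilde\kappa=-\kappa$. Hence (P1) gives $\psi_{N,\kappa}^\ell\to\psi_{\infty,\kappa}^\ell$ locally uniformly.

*Removing the dependence on $N$.* Let $t$ be the real part of the coefficient holding $t_N\beta_\kappa$, divided by $\beta_\kappa$. Define the shared map at $\kappa$ to equal $\psi_{N,\kappa}^\ell$ when $t=t_N$, for all $N_0\le N\le\infty$ with $\kappa\in K_N$. Interpolate linearly in $t$ between consecutive values, and extend constantly in $t$ beyond the two ends. Local uniform convergence gives continuity at $t_\infty$.

Finally, in the continuum every emitted sequence is square summable. Each state field is thus a product of two $L^2$ functions, and (1) is well defined. ∎

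To represent $G$, we will add up finite-dimensional increments by a convolution. The series of differences $G(P_ju)-G(P_{j-1}u)$ need not converge absolutely, so we use other increments.

**Lemma A.6 (Monotone approximation).** *Let $G:\mathcal X\to\mathcal X$ be continuous. There are continuous maps $s_j:Z_j\to\mathbb R^{Q_j}$, $j\ge1$, with the following property. Extend each $s_j$ by zero outside $Q_j$, and put $s_0=0$. For every $u\in\mathcal X$ and $\kappa\in\mathbb Z^d$, the sequence*
$$s_j(P_ju,\|u\|^2)(\kappa),\qquad j\ge0,$$
*converges monotonically to $\mathcal HG(u)(\kappa)$.*

*Proof.* For $i\ge1$, let $\varrho_i(x)$ be the supremum of the radii $\varrho\le1$ for which $G$ maps the open ball of radius $\varrho$ about $x$ to a set of diameter at most $1/i$. The function $\varrho_i$ is positive and $1$-Lipschitz on $\mathcal X$. On $Z_j$, define the continuous function
$$\theta_j(x,r)=\sum_{i=1}^j\Big(1-\frac{\sqrt{r-\|x\|^2}}{\varrho_i(x)}\Big)_+.$$

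Take $(x,r)=(P_ju,\|u\|^2)$, so that the square root is $\|u-x\|$. If $i$ is the largest index with a positive term, then $\theta_j\le i$ and $\|G(u)-G(x)\|\le1/i$. Thus in all cases
$$\theta_j\,\|G(u)-G(P_ju)\|\le1.\tag{7}$$
For fixed $u$ and $i$, the $i$th term tends to $1$ as $j\to\infty$. Hence $\theta_j\to\infty$.

For $\kappa\in Q_j$, put $f=\mathcal HG(x)(\kappa)$ and $s=s_{j-1}(P_{j-1}x,r)(\kappa)$, and define
$$s_j(x,r)(\kappa)=f+\frac{s-f}{\max\{1,\theta_j|s-f|\}}.$$
This is continuous. It is the point nearest to $s$ in the interval $\{s':\theta_j|s'-f|\le1\}$.

By (7), that interval contains $\mathcal HG(u)(\kappa)$. The new value therefore lies between $s$ and $\mathcal HG(u)(\kappa)$. When $\theta_j>0$, its distance from the latter is at most $2/\theta_j$. ∎

### A.5. Proof of Theorem 3.1 and Corollary 3.2

Take $D=\lceil1/\varepsilon\rceil$. We construct a spectral program with $J+5$ steps, made of two parts that run in separate channels. The first represents $G$ in the continuum. The second vanishes in the continuum and corrects the first on each grid. All emitted entries not specified below are zero.

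**Choice of $N_0$.** For $n=n(N)$, the integer $k$ in Lemma A.4 satisfies
$$k^{D+1}=O\big(N^{d(1-\varepsilon)(1+1/D)}\big)=O\big(N^{d(1-\varepsilon^2)}\big).$$
Choose $N_0\ge28$ so that $B=\lfloor N/7\rfloor$ satisfies $n(N)<B$ and (6) for all $N\ge N_0$.

**The increments.** On $Z_j$, define
$$\Delta_j(x,r)=s_j(x,r)-s_{j-1}(P_{j-1}x,r),$$
$$\omega_j=\Big(\sum_\kappa\beta_\kappa|\Delta_j(\kappa)|\Big)^{1/2},\qquad A_j(\kappa)=\frac{\beta_\kappa\Delta_j(\kappa)}{\omega_j},$$
with $A_j=0$ when $\omega_j=0$. Since $\|A_j\|_{\ell^1}=\omega_j$, both $A_j$ and $\omega_j$ are continuous. At the arguments $(P_ju,\|u\|^2)$, monotonicity gives
$$\sum_j\|A_j\|_{\ell^2}^2\le\sum_j\omega_j^2=\sum_\kappa\beta_\kappa|\mathcal HG(u)(\kappa)|<\infty.\tag{8}$$

Choose increasing radii $B_j>j$ that satisfy (6) with $n=j$. By Lemma A.4, a box circuit of radius $B_j$ outputs $A_j$ in its first array and $\omega_j$ at the center of its second array.

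**Frequency windows.** Choose integers $p_j$ with $p_j\ge1000B_j$ and $p_{j+1}\ge1000p_j$. For an integer $\alpha$ with $0<|\alpha|\le10$, put
$$\Omega_j(\alpha)=\alpha p_j\mathbf e+Q_{B_j}.$$

Let $\alpha\ne\alpha'$ be two such integers. Suppose that $a=\sum_ja^j$ and $b=\sum_jb^j$, where $a^j$ is supported in $\Omega_j(\alpha)$ and $b^j$ in $(\alpha'-\alpha)p_j\mathbf e+Q_{2B_j}$. Then
$$a*b=a^j*b^j\quad\text{on }\Omega_j(\alpha').\tag{9}$$
Indeed, suppose that the support of $a^i*b^{i'}$ meets $\Omega_j(\alpha')$, and let $m=\max\{i,i',j\}$. Then
$$|\alpha p_i+(\alpha'-\alpha)p_{i'}-\alpha'p_j|\le4B_m.$$
Unless $i=i'=j$, the number $p_m$ has a nonzero integer coefficient on the left. The left side is then at least $p_m-40p_{m-1}>4B_m$, a contradiction.

So one step can perform a separate convolution at every level $j$, provided it moves the data from the windows $\alpha$ to different windows $\alpha'$.

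We also use the sets
$$C(\alpha)=\bigcup_j\{\kappa:\alpha p_j/2\le|\kappa_1|\le2\alpha p_j\},\qquad\alpha\in\{1,10\}.$$
They are disjoint, and
$$\alpha(p_i-p_j)\mathbf e+Q_{B_{\max\{i,j\}}}\subset C(\alpha)\qquad\text{for }i\ne j.\tag{10}$$

Call level $j$ *active* on $\Gamma_N$ if $100p_j\le n(N)$. In the continuum, all levels are active. Inactive levels emit zero, and sums over levels below run over the active ones. The windows and kernel supports of active levels, and their pairwise sums, lie in $K_N$. Hence (9) and (10) are unaffected by reduction modulo $N$.

**The first part.** It consists of five stages.

1. *Reading the input (one step).* For each $\alpha\in\{1,10\}$, emit $a=\widehat v\,\mathbf 1_{K_N\setminus C(\alpha)}$ and $b=\sum_j\delta_{\alpha p_j\mathbf e}$. By (10), for $\kappa\in Q_j$ the result at $\alpha p_j\mathbf e+\kappa$ is $\widehat v(\kappa)\mathbf 1\{\kappa\notin C(\alpha)\}$.

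2. *Joining the two copies (one step).* Use (9) to move these values, in two channels, to $\Omega_j(2)$. Every $\kappa$ lies outside $C(1)$ or outside $C(10)$. The next step can therefore form $\mathcal Hv(\kappa)$ at $2p_j\mathbf e+\kappa$ for all $\kappa\in Q_j$.

3. *Running the circuits ($J$ steps).* Run all the box circuits by (9), alternating between the windows $\alpha=2$ and $\alpha=3$. The real maps of the circuits are applied to the real parts of the coefficients.

4. *Distributing the result (one step).* Use (9) to copy the final arrays, before readout, to the windows $\alpha=\pm1,\pm10$. This takes $4c_0$ channels.

5. *Summing the levels (one step).* For each $\alpha\in\{1,10\}$, apply the readout maps and emit
$$a(\alpha p_j\mathbf e+\kappa)=A_j(\kappa)\quad(\kappa\in Q_j),\qquad b(-\alpha p_j\mathbf e)=\omega_j.$$
By (10), products of different levels contribute only inside $C(\alpha)$. Hence
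$$(a*b)(\kappa)=\beta_\kappa\sum_j\Delta_j(\kappa)\qquad\text{for }\kappa\notin C(\alpha).\tag{11}$$

To obtain (P2), we rescale stages 1–4. Every array emitted there for level $j$ has $\ell^2$ norm at most $C_j(1+\sqrt r)$, where $C_j\ge1$ does not depend on the input. This uses the boundedness of the maps in (5). Multiply each such array by $2^{-j}/C_j$, and let the following step divide its input in the level-$j$ window by the resulting known factor. The sequence $a$ of stage 1 is already square summable and is not rescaled. For stage 5, (P2) follows from (8).

Condition (P1) holds because a fixed frequency is used by only finitely many levels, and they are all active for large $N$.

After $J+4$ steps, (11) and the disjointness of $C(1)$ and $C(10)$ make the value
$$\Sigma_N(\kappa)=\sum_{j\ \rm active}\Delta_j(\kappa)$$
available at every $\kappa\in K_N$. By Lemma A.6, $\Sigma_\infty=\mathcal HG(v)$. For finite $N$, all active levels satisfy $j\le n(N)$. Thus $\Sigma_N$ is a continuous function of
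$$(x,r)=(P_{n(N)}I_Nv,\|v\|_N^2)\in Z_{n(N)}.$$

**The second part.** Let $N\ge N_0$ be finite, and put $B=\lfloor N/7\rfloor$ and $\kappa_0=2B\mathbf e$. Both $\kappa_0+Q_B$ and $Q_{2B}$ lie in $K_N$.

Since $2B+1\ge N/4$, there are $R=4^d$ translates $m_i+Q_B$ that cover $K_N$ modulo $N$. Assign to each frequency in $K_N$ exactly one representation $m_i+\kappa$ with $\kappa\in Q_B$. On $Z_{n(N)}$, define
$$F_i(x,r)(\kappa)=\big(\mathcal HG_N(x)-\Sigma_N(x,r)\big)(m_i+\kappa)$$
for the assigned pairs $(i,\kappa)$, and zero for the other pairs. Lemma A.4 gives a box circuit for $F$. The second part runs it as follows.

1. Emit $a=\widehat v$ and $b=\delta_{\kappa_0}$. The next step can then form $\mathcal Hv(\kappa)$ at $\kappa_0+\kappa$ for $\kappa\in Q_{n(N)}$.

2. Run the $J$ steps of the circuit on $\kappa_0+Q_B$, with the kernels on $Q_{2B}$. Divide the kernels by a constant so large that their entries have modulus at most $1/N$. Multiply the emitted data by the same constant.

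3. Apply the readout, and emit $a_i(\kappa_0+\kappa)=NF_i(x,r)(\kappa)$ and $b_i=N^{-1}\delta_{m_i-\kappa_0}$ for $i\le R$. The resulting $R$ channels sum to $\mathcal HG_N(x)-\Sigma_N$.

4. Keep these channels unchanged for two steps.

A fixed frequency lies outside $\kappa_0+Q_B$ for large $N$. So in items 1–3, all values emitted at that frequency tend to zero uniformly, except for $a=\widehat v$ in item 1, whose map does not depend on $N$. The maps of item 4 do not depend on $N$ either. Define the maps for $N=\infty$ as these limits. Then (P1) and (P2) hold, and this part outputs zero in the continuum.

**The last step.** At each frequency, add $\Sigma_N$ to the $R$ channels of the second part. Multiply the sum by $1+\mathrm i$, and emit it in the first channel with $b=\delta_0$. This map does not depend on $N$. In the continuum it emits $(1+\mathrm i)\mathcal HG(v)$, which is square summable.

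By (2), the output is $G(v)$ for $N=\infty$ and $G_N(P_{n(N)}I_Nv)$ for finite $N\ge N_0$. Lemma A.5 with $c_1=5c_0$ now gives an NNO with $J+7=2D+10$ blocks and $6(5c_0+3)$ channels. This proves Theorem 3.1. ∎

**Proof of Corollary 3.2.** Take $G_N=\mathcal S_NT_NG|_{W_{n(N)}}$. Since $P_{n(N)}T_N=P_{n(N)}$,
$$I_N\mathcal D_N(\mathcal S_NT_Nu)=T_NG(P_{n(N)}u).$$
The stated bound follows from the triangle inequality.

If $u_N\to u$, then $P_{n(N)}u_N\to u$, and both terms of the bound at $u_N$ tend to zero. The same holds along subsequences, which gives uniform convergence on compact sets.

The rate follows from $\|(I-P_n)w\|\le Cn^{-s}\|w\|_{H^s}$ and the fact that the range of $T_N$ contains $W_{n(N)}$. ∎

### A.6. Proof of Theorem 3.3

Let $\Pi$ be the prior. The posterior mean is
$$\bar u(y)=\frac{\int u\,e^{-|\mathcal Au-y|^2/2\sigma^2}\,d\Pi(u)}{\int e^{-|\mathcal Au-y|^2/2\sigma^2}\,d\Pi(u)}.$$
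It is continuous by dominated convergence. Expanding the square shows that it depends on $y$ only through $\mathcal A^*y$.

Let $M:\mathbb R^m\to\mathcal X$ be linear with $\ker M\subset\ker\mathcal A^*$, and let $M^+$ be its bounded pseudoinverse. Then $M^+My-y\in\ker M$, so $\bar u(M^+My)=\bar u(y)$.

Put $M_N=P_{n(N)}I_NU_N$. Apply Theorem 3.1 with $G=\bar u\circ U^+$, with $G_N=\mathcal S_NT_N\circ\bar u\circ M_N^+$ for adequate $N$, and with $G_N=0$ otherwise. The bounded linear map $\mathcal S_NT_N$ commutes with conditional expectation, which gives both identities. A conditional expectation minimizes the mean squared error, which gives the optimality claims.

*(a)* For Cartesian MRI, $\mathcal A^*\mathcal A$ is the Fourier multiplier $\mu=\frac12(\mathbf 1_{\mathcal P}+\mathbf 1_{-\mathcal P})$, with values in $[0,1]$. The initialization is $\mathcal A^*y$. A gradient step of size $\tau\ge0$ multiplies its coefficients by $1+\tau(1-\mu)$. A proximal step multiplies them by $(1+\tau)/(1+\tau\mu)$. Both factors are positive, so $\ker U=\ker\mathcal A^*$.

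If $\mathcal P\subset Q_{n(N)}$, the grid step applies the same multiplier to the same coefficients. Hence $M_N=U$, and $N$ is adequate.

*(b)* The domain of $U$ is finite-dimensional, so $P_nU$ is injective for some $n$. Weak convergence gives $P_nI_NU_N\to P_nU$ in norm. Thus $P_nI_NU_N$ is injective for large $N$, and so is $M_N$ once $n(N)\ge n$. ∎

### A.7. Proof of Theorem 3.4

*(a)* We use the Borsuk–Ulam theorem, as in the theory of nonlinear widths [19]. Put $P=2cL|\mathcal B|$ and suppose that $\dim W_n=(2n+1)^d\ge2P+2$.

Sampling is injective on $W_n$. Hence there is a set $E$ of $P+1$ nodes whose evaluation functionals are linearly independent on $W_n$. Choose a subspace $V\subset W_n$ of dimension $P+1$ whose elements vanish on $E$. Choose a linear $G:W_n\to W_n$ such that $u\mapsto(Gu)|_E$ is injective on $V$.

For a filtered NNO, let $z(u)\in\mathbb R^P$ list the real and imaginary parts of the coefficients of $f^{(0)},\dots,f^{(L-1)}$ in $\mathcal B\cap K_N$, padded with zeros if necessary. This is a continuous function of $u$. Each difference $h^{(\ell)}-f^{(\ell-1)}$ is determined by $z(u)$. By induction over the blocks, the output at a node $x$ is determined by $x$, $u(x)$ and $z(u)$.

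The Borsuk–Ulam theorem gives a unit vector $u\in V$ with $z(u)=z(-u)$. The outputs for $u$ and $-u$ then agree on $E$. But $Gu$ and $G(-u)$ differ on $E$, so no filtered NNO represents $G$.

*(b)* Suppose that an NNO in the class represents $G$. All its intermediate values are locally Lipschitz functions of $u\in W_n$. By Rademacher's theorem, they are all differentiable at some point $u_0$.

Consider one pointwise map at one node or frequency, with input $p(u)$ and output $q(u)$. Near $u_0$,
$$|q(u)-q(u_0)|\le C|p(u)-p(u_0)|.$$
Hence $\ker p'(u_0)\subset\ker q'(u_0)$, and $q'(u_0)=Mp'(u_0)$ for some real matrix $M$. This is an elementary form of the chain rule of [20].

The matrices have $c$ entries per node for each of $\gamma$ and $\xi$. They have $c^2$ entries per node for each $\phi^{(\ell)}$, and $4c^2$ per frequency for each $\psi^{(\ell)}$. The total is
$$(5Lc^2+2c)N^d\le7Lc^2N^d.$$

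All other operations in (1) are fixed and linear, and $G$ equals its own derivative. Hence $G$ is a fixed polynomial function of these entries. The linear maps of $W_n$ form a space of dimension $(2n+1)^{2d}$, and a polynomial map from a space of smaller dimension cannot be onto. Therefore $(2n+1)^{2d}\le7Lc^2N^d$.

*(c)* Put $m=2n+1$ and $\Lambda=mQ_n$. Since $m^2\le N$, the frequencies $\kappa+m\lambda$ with $\kappa,\lambda\in Q_n$ are distinct elements of $K_N$. Write
$$\widehat{Gu}(\lambda)=\sum_{\kappa\in Q_n}M(\lambda,\kappa)\widehat u(\kappa).$$
The following five steps use one complex channel.

1. Convolve $\widehat u$ with $\mathbf 1_\Lambda$. The value at $\kappa+m\lambda$ is $\widehat u(\kappa)$.
2. Multiply that value by $M(\lambda,\kappa)$ and convolve with $\mathbf 1_{Q_n}$. The value at $m\lambda$ is $\widehat{Gu}(\lambda)$.
3. Keep only the values on $\Lambda$ and convolve with $\mathbf 1_{Q_n}$. The value at $\kappa+m\lambda$ is $\widehat{Gu}(\lambda)$.
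4. Keep only the values with $\kappa=\lambda$ and convolve with $\mathbf 1_\Lambda$. The value at $\kappa\in Q_n$ is $\widehat{Gu}(\kappa)$.
5. Keep only the values on $Q_n$ and convolve with $\delta_0$.

Realize these steps by the blocks in the proof of Lemma A.5. Since $N$ is fixed and $r$ is not used, the two preliminary blocks and their extra fields are unnecessary. Two state fields and four scratch fields remain, giving twelve real channels. The spectral maps are affine over $\mathbb R$ in the features, and the spatial maps are quadratic, so all pointwise maps are locally Lipschitz. ∎
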